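# SHOT NOISE DEQUANTIZES VARIATIONAL TRAINING: SMOOTHED SIMULATION OF NOISELESS CIRCUITS AND FEDERATED TRAJECTORIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Finite-shot training writes measurement noise into the parameters of a variational quantum circuit. We show that this noise limits the computational power of the whole training run, even when every gate is exact. Our main tool is a smoothed analysis of quantum circuits. Take an arbitrary layered circuit and perturb two rotation angles per qubit and layer independently by an amount $\sigma$. We prove that expectation values of the *realized* circuit can be estimated classically in time $\exp(\widetilde O(\sigma^{-2}))$, at any depth. This holds for every product input on a chain or ring, and for arbitrary connectivity when the input features are sufficiently random. Lattices of fixed dimension admit a bound with a higher power of $1/\sigma$. We then consider proximal federated training with $m$ clients per round, batch size $B$, $S$ shots and learning rate $\eta$. If outcomes are not nearly deterministic and loss derivatives stay away from zero, the run can be sampled classically, within small total variation distance, in time $\exp(\widetilde O(mBS/\eta^2))$. The guarantee covers every step after the first from an arbitrary starting point, and the whole run from a random one. The exponent $\sigma^{-2}$ is optimal up to logarithms for Pauli-weight truncation, and improving it by any method would give subexponential algorithms for one-clean-qubit computations of polylogarithmic depth.

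## 1 INTRODUCTION

A measurement error made during training stays in the model. It enters the gradient estimate, moves the parameters, and changes every circuit that is run afterwards. Anonymous (2026) isolate this trajectory-mediated effect in quantum federated learning and bound its contribution to nonconvex stationarity. Their bound becomes small when $S/\eta$ is large compared with the number of parameters. Much smaller budgets, down to a single shot, have also been proposed (Sweke et al., 2020). This raises a question that a convergence bound cannot answer: *how many shots does training need before it can do anything that a classical computer cannot?*

Existing simulation results stop short of this question. Noiseless circuits with locally scrambling random layers are classically tractable (Angrisani et al., 2024), but trained parameters do not have that distribution. Whether optimization can carry a circuit into an intractable region is left open there, and warm starts are a principal caveat in the discussion of Cerezo et al. (2023). Arbitrary circuits are tractable on most inputs under depolarizing noise (Schuster et al., 2024), but shot noise causes no decoherence. It replaces one unitary circuit by another whose angles are known exactly. Averaging over the perturbation loses the quantity of interest: already on one qubit, a deep perturbed circuit typically has an output of order one while its average output is close to zero.

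We therefore analyze individual perturbed circuits. The central quantity is the second-moment matrix $M=\mathbb E[rr^\top]$ of the vector $r$ of Pauli expectations, measured in the Schatten $p$-norm with $p=\Theta(\log n)$. Fixed gates leave this norm unchanged. We show that each weakly random layer moves its logarithm a fraction $\alpha=\Theta(\sigma^2/\log^2 n)$ of the way toward an absolute constant. Once the norm is bounded, observables of Pauli weight above $w$ have mean-square expectation $O(e^{-\alpha w})$, whatever the fixed gates are.

The parameter-shift rule supplies exactly this kind of randomness. It spends separate shots on each coordinate, so each update perturbs the angles independently given the past. The optimizer may correct old errors, but the correcting step introduces new ones.

The contributions are the following.

- **Smoothed simulation of noiseless circuits.** After an independent perturbation of size $\sigma$, a circuit of any depth and connectivity reduces to its first $\widetilde O(\sigma^{-2})$ layers, followed by classical propagation of Pauli strings of weight $\widetilde O(\sigma^{-2})$. The input state is arbitrary, and the perturbations need not be Gaussian, centered or continuous.
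- **Simulation of whole training runs.** On a ring, finite-shot proximal federated training is classically samplable in time $\exp(\widetilde O(mBS/\eta^2))$. No smoothness, unbiasedness, heterogeneity or convergence assumption is used.
- **Local steps versus aggregation.** All local steps except the first of each round can be simulated at cost $\exp(\widetilde O(BS/\eta^2))$, however large the federation is.
- **Sharpness.** The truncation weight must be $\Omega(\sigma^{-2})$, and the smoothed problem is BQP-hard at $\sigma=n^{-c}$ for every $c>0$.

Table 1 compares these results with the closest simulation guarantees.

**Table 1:** Guarantees for classical simulation of variational circuits.

| Work | Parameters | Gates | Coverage of training |
|---|---|---|---|
| Angrisani et al. (2024) | Locally scrambling random layers | Exact | Random initialization |
| Schuster et al. (2024) | Arbitrary, for most inputs | Depolarizing noise | The noisy model |
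| Lerch et al. (2024) | A small patch, after quantum data collection | Exact | While iterates remain in the patch |
| **This paper** | **Arbitrary, plus a small independent perturbation** | **Exact** | **The full trajectory, including warm starts** |

## 2 PRELIMINARIES

A model with parameters $\theta\in\mathbb R^d$ assigns a value $f_\theta(z)\in[-1,1]$ to an input $z$. A *shot* at $(\theta,z)$ returns a sign with mean $f_\theta(z)$, independently of everything else given $(\theta,z)$.

We study the protocol of Anonymous (2026), which is FedProx (Li et al., 2020) with parameter-shift gradients. In round $t$, the server sends $\theta^{(t)}$ to $m$ clients. Client $k$ sets $\theta_k^{(t,0)}=\theta^{(t)}$ and takes $\mathcal T$ local steps.

At its current point $\theta$, the client draws examples $z_1,\dots,z_B$. From their labels and a prescribed number of shots at $(\theta,z_i)$, it computes estimates $c_1,\dots,c_B$ of the loss derivatives. It then takes $S_{k,t}$ new shots at each *shifted* point $(\theta\pm\frac\pi2e_j,z_i)$, with empirical means $\widehat f^{\pm}_{ij}$, and updates

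$$
g_j=\frac1{2B}\sum_{i=1}^Bc_i\big(\widehat f^+_{ij}-\widehat f^-_{ij}\big),\qquad
\theta_k^{(t,\tau+1)}=\theta_k^{(t,\tau)}-\eta_t\big[g+\mu_t(\theta_k^{(t,\tau)}-\theta^{(t)})\big].\tag{1}
$$

The server sets $\theta^{(t+1)}=\sum_k\omega_k\theta_k^{(t,\mathcal T)}$, where the weights of the selected clients are nonnegative and sum to one. Centralized stochastic gradient descent is the case $m=\mathcal T=1$.

Schedules, selected clients, weights and mini-batch indices are chosen independently of the initialization and of measurement outcomes. The *transcript* of a run lists all examples, outcomes and iterates. We write $N$ for an upper bound on the number of shots. Test-time shots on the final model may be counted as part of the run.

For vectors, $\|\cdot\|$ is the Euclidean norm. For matrices, $\|\cdot\|_q$ is the Schatten $q$-norm. Running time counts arithmetic operations. The notation $\widetilde O$ hides powers of logarithms of the problem parameters, and $e$ without a subscript is Euler's number.

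## 3 CLASSICAL SIMULATION OF FINITE-SHOT TRAINING

We first define the circuit and its classical surrogate. We then analyze one perturbed circuit and apply the result along a trajectory. Proofs are in Appendices B and C.

### 3.1 LAYERED CLASSIFIER AND ITS SURROGATE

On $n\ge2$ qubits and with $L\ge1$ layers, let

$$
U=W_{L+1}V_LW_L\cdots V_1W_1,\qquad
V_\ell=\bigotimes_{j=1}^nR_y(a_{\ell j})R_z(b_{\ell j}),\qquad
f_\theta(z)=\operatorname{tr}(OU\rho_zU^\dagger).\tag{2}
$$

The $2nL$ *core angles* $a_{\ell j},b_{\ell j}$ are distinct coordinates of $\theta$. The unitaries $W_\ell$ may depend on $z$ and on any remaining coordinates. Thus (2) includes layers of Euler rotations $R_zR_yR_z$ and data re-uploading.

**Pauli vectors.** The support of a Pauli string $P$ is the set of qubits on which it is not the identity. Its weight $|P|$ is the size of that set. Represent a state $\rho$ by $r=(\operatorname{tr}P\rho)_P\in(\mathbb R^4)^{\otimes n}$, and an observable $\sum_Po_PP$ by its coefficient vector $o$. The expectation is then $\langle o,r\rangle$.

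A unitary $W$ acts on $r$ by the real orthogonal matrix $\mathsf W_{PQ}=2^{-n}\operatorname{tr}(PWQW^\dagger)$. Let $r_0$ represent $\rho_z$, and put $r_\ell=\mathsf V_\ell\mathsf W_\ell r_{\ell-1}$.

**The surrogate.** Let $\Pi$ project onto strings of weight at most $w$, and let $o_L$ represent $W_{L+1}^\dagger OW_{L+1}$. For a cut depth $0\le h\le L$, define

$$
o_{\ell-1}=\mathsf W_\ell^\top\mathsf V_\ell^\top\Pi o_\ell,\qquad
f^{w,h}_\theta(z)=\langle\Pi o_h,r_h\rangle.\tag{3}
$$

For $h>L$, set $f^{w,h}_\theta=f_\theta$. This is the known method of low-weight Pauli propagation (Angrisani et al., 2024; Schuster et al., 2024), with the first $h$ layers kept exact.

### 3.2 SMOOTHED ANALYSIS

**Definition 3.1 (Smoothed parameters).** *Let $0<\sigma\le1$. A random vector $\theta$ is $\sigma$-smoothed if its coordinates are independent and every core angle $x$ satisfies*
$$|\mathbb E e^{\mathrm i qx}|^2\le e^{-\sigma^2}\qquad(q=1,2).$$

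Examples are uniformly random angles, and any fixed vector plus independent $N(0,\sigma^2)$ noise. Adding a fixed vector preserves the property.

The next assumption is needed for running times. The error bound does not use it.

**Assumption 3.2 (Computational setting).** *The observable is $O=\lambda Z_1$ with $0<\lambda\le1$, and $\rho_z$ is a known pure product state. Each entry $(\mathsf W_\ell)_{PQ}$ is computable in time $2^{O(|Q|)}\operatorname{poly}(n)$. In addition, one of the following holds.*

- ***(A) Chain or ring.*** *Each $W_\ell$ is a circuit of $\operatorname{poly}(n)$ one- and two-qubit gates, of which $O(1)$ cross any cut $\{1,\dots,j\}\mid\{j+1,\dots,n\}$.*
- ***(B) Lattice.*** *Each $W_\ell$ is a constant-depth nearest-neighbor circuit on a grid of fixed dimension $D$.*
- ***(C) Arbitrary connectivity with random features.*** *The $W_\ell$ do not depend on $z$, and the input is $\bigotimes_jR_y(z_j)|0\rangle$. Each example is drawn afresh. Given the past and the current parameters, its density on $[-\pi,\pi]^n$ is at most $\kappa$ times the uniform density.*

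*In settings (A) and (B), the data are arbitrary and we put $\kappa=1$.*

The condition on entries holds for all constant-depth circuits, and for any Clifford circuit placed between single-qubit layers. The CNOT ring displayed in Anonymous (2026) belongs to setting (A), with two gates across each cut.

**Weak and full randomization.** Fix the constants

$$
\Lambda=\ln(12n),\qquad p=3\Lambda,\qquad\gamma=\frac{\sigma^2}{4\Lambda},\qquad
\alpha=\frac\gamma p=\frac{\sigma^2}{12\Lambda^2},\qquad
h_\star=1+\Big\lceil\frac{\ln n}{\alpha}\Big\rceil.\tag{4}
$$

For one layer $V$ with $\sigma$-smoothed angles, define $\mathcal N(X)=\mathbb E[\mathsf VX\mathsf V^\top]$ on real $4^n\times4^n$ matrices. Its adjoint is $\mathcal N^*(X)=\mathbb E[\mathsf V^\top X\mathsf V]$. Let $\mathcal H$ be the same average for independent Haar-random single-qubit gates.

The first two lemmas show that a weakly random layer achieves a fixed power of the contraction achieved by a fully random one.

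**Lemma 3.3 (Quadratic interpolation).** *For every $X\succeq0$,*
$$\|\mathcal N(X)\|_2^2\le\|X\|_2^{2(1-\gamma)}\big(e\|\mathcal H(X)\|_2^2\big)^\gamma.$$
*The same bound holds for $\mathcal N^*$.*

**Lemma 3.4 (Schatten interpolation).** *For every $M\succeq0$,*
$$\|\mathcal N(M)\|_p\le\|M\|_p^{1-\alpha}\big(e\|\mathcal H(M)\|_p\big)^\alpha.$$

**The moment matrix.** With the $W_\ell$ fixed, put $M_\ell=\mathbb E[r_\ell r_\ell^\top]$. For a fixed pure input, $\|M_0\|_p=2^n$. Lemma 3.4 contracts the logarithm of this norm, so the exponential initial value disappears quickly.

**Lemma 3.5 (Flattening).** *Let $\theta$ be $\sigma$-smoothed. For every fixed input state and all fixed unitaries $W_\ell$, we have $\|M_\ell\|_p\le e^3$ whenever $\ell\ge h_\star-1$.*

**Lemma 3.6 (Suppression of high weight).** *If $M\succeq0$ and $v$ is supported on strings of weight greater than $w$, then*
$$v^\top\mathcal N(M)v\le e^{-\alpha w}\|M\|_p\|v\|^2.$$

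**Theorem 3.7 (Smoothed truncation).** *Let $\theta$ be $\sigma$-smoothed, let the $W_\ell$ be arbitrary, and suppose $2^{-n}\operatorname{tr}O^2\le1$. For every integer $w\ge0$,*

$$
\mathbb E\big[(f_\theta(z)-f_\theta^{w,h}(z))^2\big]\le21(L+1)\exp\Big(-\frac{\sigma^2w}{12\ln^2(12n)}\Big)\tag{5}
$$

*in each of the following cases:*

1. *$h=h_\star$, and $\rho_z$ is any fixed state;*
2. *$h=0$, the $W_\ell$ do not depend on $z$, and the input is $\bigotimes_jR_y(z_j)|0\rangle$ with $z$ uniform on $[-\pi,\pi]^n$ and independent of $\theta$.*

Both functions in (5) are evaluated at the same realization of $\theta$. The surrogate needs no knowledge of the law of $\theta$ beyond $\sigma$. Part 1 says that, for any connectivity and any input, only the first $O(\sigma^{-2}\log^3n)$ layers need to be treated exactly.

**Corollary 3.8 (Smoothed classical simulation).** *Under Assumption 3.2, let $\theta$ be $\sigma$-smoothed and $0<\epsilon\le1/2$. Given $(\theta,z)$, a deterministic classical algorithm outputs $\widetilde f_\theta(z)\in[-1,1]$ with $\mathbb E(f_\theta(z)-\widetilde f_\theta(z))^2\le\epsilon^2$. Its running time is*

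$$
\mathsf C(\sigma,\epsilon)=
\begin{cases}
\exp\big(O(\sigma^{-2}\log^3n\,\log(\kappa L/\epsilon))\big)&\text{in settings (A) and (C)},\\[2pt]
\exp\big(O(\sigma^{-2D-2}\log^{3D+2}n\,\log(L/\epsilon))\big)&\text{in setting (B)}.
\end{cases}\tag{6}
$$

### 3.3 TRAINING TRAJECTORIES

Two conditions ensure that shot noise reaches the parameters.

**Assumption 3.9 (Update scale).** *There are positive numbers $c_-,c_+,\eta,S$ such that every step satisfies $c_-\le|c_i|\le c_+$, $\eta\le\eta_t\le1/c_+$ and $1\le S_{k,t}\le S$.*

**Assumption 3.10 (Nondeterministic outcomes).** *For some $\nu\in(0,1]$, with probability at least $1-\delta_0$, every shifted circuit executed during the run has $f_\theta(z)^2\le1-\nu$.*

For a linear loss, $c_-=c_+=1$. For the binary cross-entropy of Anonymous (2026) with their smooth probability margin $\varepsilon_0$, plug-in derivatives satisfy the bounds with $c_-=(1-2\varepsilon_0)/2$ and $c_+=1/(2\varepsilon_0)$. The bias of these estimates plays no role.

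If $\lambda<1$, Assumption 3.10 holds automatically with $\nu=1-\lambda^2$ and $\delta_0=0$. This describes exact gates followed by a readout bit that is flipped with probability $(1-\lambda)/2$. For perfect readout, it is a condition on the run.

Define

$$
\sigma_{\rm loc}^2=\frac{\nu c_-^2\eta^2}{4BS},\qquad\sigma_{\rm srv}^2=\frac{\sigma_{\rm loc}^2}{m}.\tag{7}
$$

Clients do not interact within a round, so we may regard them as moving in lockstep. In each local step, all clients first compute their coefficients $c_i$, and then all take their shifted shots.

**Lemma 3.11 (Shot noise smooths each iterate).** *Under Assumption 3.9, condition on the history before the shifted shots of a local step. Suppose all shifted circuits of that step have $f_\theta(z)^2\le1-\nu$. Then each new client iterate is $\sigma_{\rm loc}$-smoothed. If the step ends a round, the new server iterate is $\sigma_{\rm srv}$-smoothed.*

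**Theorem 3.12 (Classical simulation of training).** *Suppose Assumptions 3.2, 3.9 and 3.10 hold, and let $0<\delta\le1/2$. Each of the following replacements changes the law of the entire transcript by at most $\delta+\delta_0$ in total variation.*

1. *For an arbitrary $\theta^{(0)}$, every shot after the first local step of the first round is replaced by a classical computation of cost $\mathsf C(\sigma_{\rm srv},\delta/N)$. If $\theta^{(0)}$ is $\sigma_{\rm srv}$-smoothed, the shots of that first step can be replaced as well.*
2. *In every round, every shot of the local steps $\tau\ge1$ is replaced by a classical computation of cost $\mathsf C(\sigma_{\rm loc},\delta/N)$.*

In settings (A) and (C), the total cost of replacing the quantum devices in part 1 is

$$
\exp\Big(O\Big(\frac{mBS}{\nu c_-^2\eta^2}\,\log^3n\,\log\frac{\kappa LN}{\delta}\Big)\Big).\tag{8}
$$

**Remark 3.13 (Shots as a computational resource).** Take $\nu,c_-$ constant, $\delta_0=0$, and $L,N,\kappa,1/\delta$ polynomial in $n$. If $mBS/\eta^2$ is polylogarithmic, the simulation takes quasi-polynomial time in all three settings. In settings (A) and (C), a run from a smoothed initialization that requires classical time $2^{n^c}$ must have $mBS/\eta^2=\Omega(n^c/\log^4n)$. Neither conclusion depends on the proximal schedule or on whether training converges.

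**Remark 3.14 (The role of federation).** Averaging suppresses parameter noise, which accounts for the factor $m$ in (8). A client loses this protection as soon as it takes a local step. Hence, when $BS/\eta^2$ is polylogarithmic, all but a $1/\mathcal T$ fraction of the local steps are simulable in quasi-polynomial time, even for polynomially many clients.

Optimizers that inject their own randomness need neither Assumption 3.9 nor Assumption 3.10. SPSA (Spall, 1992) measures only at points $\theta_t\pm\beta_tu_t$, where $u_t$ is a fresh vector of independent uniform signs.

**Corollary 3.15 (SPSA).** *Under Assumption 3.2, consider an SPSA run with at most $N$ shots, $\sigma\le\beta_t\le1$, and examples chosen as in Section 2. From every initialization, its transcript can be sampled within total variation distance $\delta\le1/2$ by replacing each shot with a classical computation of cost $\mathsf C(\sigma,\delta/N)$.*

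For SPSA, the number of shots enters the exponent only through its logarithm.

## 4 SHARPNESS

In this section, $\theta$ consists of the core angles, which are independent $N(0,\sigma^2)$ variables, and $O=Z_1$.

**Proposition 4.1 (Dependence on the perturbation size).**

1. *For $\sigma\le1/20$, there is an instance of setting (C), with $\kappa=1$ and $n=\lfloor\sigma^{-2}/200\rfloor$, for which $\mathbb E(f_\theta-f_\theta^{w,0})^2\ge1/4$ for every $w<n$.*
2. *Suppose that, for some $c\in(0,2)$ and every fixed $\epsilon>0$, a classical algorithm achieves the accuracy of Corollary 3.8 in setting (C), with $\kappa=1$, in time $\exp(\sigma^{-2+c}\operatorname{polylog}(nL))$. Then $2^{-n}\operatorname{tr}(Z_1U^\dagger Z_1U)$ can be estimated to any fixed accuracy, for every circuit $U$ of polylogarithmic depth, in randomized time $\exp(n^{1-c/2}\operatorname{polylog}n)$.*
3. *For every fixed $c>0$, achieving the accuracy of Corollary 3.8 in setting (A), with $\sigma=n^{-c}$, $\epsilon=1/100$ and polynomial depth, is BQP-hard under randomized reductions.*

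Part 1 is unconditional. The quantity in part 2 is the output of a one-clean-qubit computation (Knill & Laflamme, 1998). We know of no algorithm for it with the stated running time, so part 2 is conditional evidence that the exponent is optimal for all methods.

Perturbing a single axis would not suffice for Theorem 3.7. In the circuit used for part 1, perturbations of the $R_z$ angles alone leave the output unchanged for every $n$, while the surrogate is zero for every $w<n$.

## 5 CONCLUSION

Small independent perturbations make the expectation values of layered circuits classically tractable in the settings of Assumption 3.2, although the perturbed circuits are unitary and fully specified. Parameter-shift training creates such perturbations at every step. The ratio $mBS/\eta^2$ therefore bounds the classical difficulty of the whole run, as well as influencing its optimization error. Our argument uses only the noise of the latest update. It remains open whether the noise accumulated over many updates gives a stronger bound.

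## REFERENCES

Reyhaneh Aghaei Saem, Behrang Tafreshi, Zoë Holmes, and Supanut Thanasilp. Pitfalls when tackling the exponential concentration of parameterized quantum models. arXiv:2507.22054, 2025.

Dorit Aharonov, Michael Ben-Or, Russell Impagliazzo, and Noam Nisan. Limitations of noisy reversible computation. arXiv:quant-ph/9611028, 1996.

Dorit Aharonov, Xun Gao, Zeph Landau, Yunchao Liu, and Umesh Vazirani. A polynomial-time classical algorithm for noisy random circuit sampling. In *STOC*, 2023.

Armando Angrisani, Alexander Schmidhuber, Manuel S. Rudolph, M. Cerezo, Zoë Holmes, and Hsin-Yuan Huang. Classically estimating observables of noiseless quantum circuits. arXiv:2409.01706, 2024.

Armando Angrisani, Antonio A. Mele, Manuel S. Rudolph, M. Cerezo, and Zoë Holmes. Simulating quantum circuits with arbitrary local noise using Pauli propagation. arXiv:2501.13101, 2025.

Anonymous. Finite-shot quantum federated learning: Trajectory-dependent update discrepancies and nonconvex convergence under proximal dynamics. Submitted to ICLR 2027, 2026.

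Srinivasan Arunachalam, Yanlin Chen, and Amin Shiraz Gilani. Quantum query complexity beyond the worst case. arXiv:2609.35580, 2026.

M. Cerezo et al. Does provable absence of barren plateaus imply classical simulability? arXiv:2312.09121, 2023.

Bradley Efron and Charles Stein. The jackknife estimate of variance. *Annals of Statistics*, 9(3):586–596, 1981.

Enrico Fontana, Manuel S. Rudolph, Ross Duncan, Ivan Rungger, and Cristina Cîrstoiu. Classical simulations of noisy variational quantum circuits. arXiv:2306.05400, 2023.

Guillermo González-García, J. Ignacio Cirac, and Rahul Trivedi. Pauli path simulations of noisy quantum circuits beyond average case. arXiv:2407.16068, 2024.

Hsin-Yuan Huang, Sitan Chen, and John Preskill. Learning to predict arbitrary quantum processes. *PRX Quantum*, 4:040337, 2023.

Richard Jozsa. On the simulation of quantum circuits. arXiv:quant-ph/0603163, 2006.

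Emanuel Knill and Raymond Laflamme. Power of one bit of quantum information. *Physical Review Letters*, 81:5672, 1998.

Sacha Lerch et al. Efficient quantum-enhanced classical simulation for patches of quantum landscapes. arXiv:2411.19896, 2024.

Tian Li, Anit Kumar Sahu, Manzil Zaheer, Maziar Sanjabi, Ameet Talwalkar, and Virginia Smith. Federated optimization in heterogeneous networks. In *MLSys*, 2020.

Alex Samorodnitsky. An upper bound on $\ell_q$ norms of noisy functions. *IEEE Transactions on Information Theory*, 66(2):742–748, 2020.

Thomas Schuster, Chao Yin, Xun Gao, and Norman Y. Yao. A polynomial-time classical algorithm for noisy quantum circuits. arXiv:2407.12768, 2024.

James C. Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Transactions on Automatic Control*, 37(3):332–341, 1992.

Daniel A. Spielman and Shang-Hua Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51(3):385–463, 2004.

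Ryan Sweke et al. Stochastic gradient descent for hybrid quantum-classical optimization. *Quantum*, 4:314, 2020.

Guifré Vidal. Efficient classical simulation of slightly entangled quantum computations. *Physical Review Letters*, 91:147902, 2003.

## A RELATED WORK

**Noisy circuits.** Depolarizing noise limits useful computation without fresh qubits to logarithmic depth (Aharonov et al., 1996). The first part of Theorem 3.7 can be read as an analogue for known coherent perturbations. There the state can remain pure and the output need not decay. Pauli truncation has been analyzed for noisy random circuits (Aharonov et al., 2023; Fontana et al., 2023; Angrisani et al., 2025) and for noisy circuits beyond the average case (González-García et al., 2024; Schuster et al., 2024). Those arguments use damping of Pauli coefficients. Our perturbations preserve the norm of the coefficient vector.

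**Noiseless random circuits.** The closest result is that of Angrisani et al. (2024). They obtain mean-squared error $(2/3)^{w+1}$ when each layer's distribution is invariant under single-qubit Clifford gates. For those ensembles their bound is stronger than ours, and it needs no exact initial segment. The invariance makes distinct Pauli paths uncorrelated, which fails for small perturbations of a prescribed circuit.

**Training trajectories.** Lerch et al. (2024) build surrogates for small regions of a landscape using an initial quantum data collection phase. Aghaei Saem et al. (2025) show that finite-shot gradient descent started at random on a barren plateau resembles a random walk. Theorem 3.12 allows the iterates to travel arbitrarily far and the gradients to be large.

**Borrowed methods.** Smoothed analysis originates with Spielman & Teng (2004), and Arunachalam et al. (2026) study it for quantum query complexity. The $(2/3)^{|A|}$ estimate inside Lemma 3.5 is from Huang et al. (2023). Summing discarded terms by Cauchy–Schwarz follows Schuster et al. (2024). Lemma 3.3 uses the decomposition of Efron & Stein (1981) in the manner of a small-set expansion argument. The passage to $M^{p/2}$ in Lemma 3.4 is modeled on the Stroock–Varopoulos method. Samorodnitsky (2020) compares norms of noisy functions and of conditional expectations on the Boolean cube in a similar spirit.

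**Position of this paper.** The new ingredients are the Schatten-norm control of the moment matrix under weak randomization, the resulting truncation theorem around arbitrary circuits, and its application to the randomness that training itself generates.

## B ADDITIONAL DETAILS ON THE SMOOTHED ANALYSIS

### B.1 Single-qubit averages

A single-qubit gate acts on $\mathbb R^4$ as $1\oplus R$ with $R\in SO(3)$. Let $\mathcal H_j$ average conjugation by a Haar-random such matrix on qubit $j$. Put $\mathcal H_J=\prod_{j\in J}\mathcal H_j$, so that $\mathcal H=\mathcal H_{[n]}$. These maps are commuting orthogonal projections for the trace inner product, and they preserve positive semidefiniteness.

By Schur's lemma, the range of the single-qubit average is spanned by $1\oplus0$ and $0\oplus I_3$. Let $\Pi_A$ project onto the $3^{|A|}$ Pauli strings with support exactly $A$. Taking tensor products gives

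$$
\mathcal H(X)=\sum_{A\subseteq[n]}3^{-|A|}\operatorname{tr}(\Pi_AX)\,\Pi_A.\tag{9}
$$

The 12 rotations of a regular tetrahedron act irreducibly on $\mathbb C^3$. Averaging over them therefore gives the same projection $\mathcal H_j$. Keeping only the identity term in this finite average shows that

$$
Y\preceq12^{|J|}\mathcal H_J(Y)\qquad\text{for all }Y\succeq0.\tag{10}
$$

Independence of the angles gives $\mathcal N=\bigotimes_j\mathcal N_j$, and invariance of Haar measure gives $\mathcal N_j\mathcal H_j=\mathcal H_j\mathcal N_j=\mathcal H_j$.

**Lemma B.1 (Two-axis gap).** *If a real $4\times4$ matrix $X$ satisfies $\mathcal H_j(X)=0$, then $\|\mathcal N_j(X)\|_2^2\le e^{-\sigma^2/4}\|X\|_2^2$. The same holds for $\mathcal N_j^*$.*

*Proof of Lemma B.1.* Under conjugation by $1\oplus R$, the space of $4\times4$ matrices is an orthogonal sum of representations of spin 0, 1 and 2. The kernel of $\mathcal H_j$ is the sum of the components of spin 1 and 2.

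Let $P_y$ and $P_z$ project onto the matrices fixed by all rotations about the respective axes. Put $Q_y=I-P_y$ and $Q_z=I-P_z$. In each nontrivial irreducible component, $P_y$ and $P_z$ have rank one. For spin 1, their ranges are orthogonal. For spin 2, their ranges are spanned by the unit matrices
$$\operatorname{diag}(-1,2,-1)/\sqrt6\quad\text{and}\quad\operatorname{diag}(-1,-1,2)/\sqrt6,$$
whose inner product is $-1/2$. Hence, on $\ker\mathcal H_j$, we have $P_y+P_z\preceq\frac32I$, or equivalently

$$
Q_y+Q_z\succeq\tfrac12I.\tag{11}
$$

Write $\mathcal N_j=\mathcal A\mathcal B$, where $\mathcal A$ averages the $y$-rotation by $a$ and $\mathcal B$ averages the $z$-rotation by $b$. The map $\mathcal A$ is normal and is the identity on the range of $P_y$. On the range of $Q_y$, its eigenvalues are $\mathbb Ee^{\pm\mathrm ia}$ and $\mathbb Ee^{\pm2\mathrm ia}$. The corresponding statements hold for $\mathcal B$.

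Set $s=1-e^{-\sigma^2}$ and $Y=\mathcal BX\in\ker\mathcal H_j$. By Definition 3.1 and $\|Q_zY\|_2\le\|Q_zX\|_2$,

$$
\|\mathcal AY\|_2^2\le\|Y\|_2^2-s\|Q_yY\|_2^2\le\|X\|_2^2-s\big(\|Q_zY\|_2^2+\|Q_yY\|_2^2\big).
$$

By (11), the expression in parentheses is at least $\frac12\|Y\|_2^2\ge\frac12\|\mathcal AY\|_2^2$. Thus $(1+s/2)\|\mathcal N_jX\|_2^2\le\|X\|_2^2$.

The function $x\mapsto1+\frac12(1-e^{-x})-e^{x/4}$ is concave, vanishes at $0$ and is positive at $1$. Hence $1+s/2\ge e^{\sigma^2/4}$. Finally, $\mathcal N_j$ commutes with $\mathcal H_j$, so it and its adjoint have the same norm on $\ker\mathcal H_j$. □

### B.2 Interpolation inequalities

*Proof of Lemma 3.3.* Decompose $X$ orthogonally as $\sum_{J\subseteq[n]}X_J$, where
$$X_J=\prod_{j\in J}(I-\mathcal H_j)\,\mathcal H_{J^c}(X).$$
The map $\mathcal N$ preserves the subspace indexed by $J$. On that subspace it is a tensor product of identities and $|J|$ maps covered by Lemma B.1. Since $e^{-\sigma^2/4}=(12n)^{-\gamma}$, Hölder's inequality gives

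$$
\|\mathcal N(X)\|_2^2\le\sum_J(12n)^{-\gamma|J|}\|X_J\|_2^2
\le\|X\|_2^{2(1-\gamma)}\Big(\sum_J(12n)^{-|J|}\|X_J\|_2^2\Big)^\gamma.\tag{12}
$$

Fix $J$ and let $Y=\mathcal H_{J^c}(X)\succeq0$. The matrix $X_J$ is an orthogonal projection of $Y$. By (10),

$$
\|X_J\|_2^2\le\operatorname{tr}Y^2\le12^{|J|}\operatorname{tr}\big(Y\mathcal H_J(Y)\big)=12^{|J|}\|\mathcal H(X)\|_2^2.
$$

The last sum in (12) is therefore at most $(1+1/n)^n\|\mathcal H(X)\|_2^2\le e\|\mathcal H(X)\|_2^2$. The argument for $\mathcal N^*$ is identical. □

*Proof of Lemma 3.4.* Write $M=\sum_i\lambda_iv_iv_i^\top$ in an orthonormal eigenbasis, and put $X=M^{p/2}$.

For a unit vector $x$, the number $x^\top\mathcal N(M)x$ is the average of the $\lambda_i$ with probability weights $\mathbb E\langle x,\mathsf Vv_i\rangle^2$. Since $p\ge2$, scalar Jensen gives
$$(x^\top\mathcal N(M)x)^{p/2}\le x^\top\mathcal N(X)x.$$
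Square this inequality and sum over an orthonormal eigenbasis of $\mathcal N(M)$. The squared diagonal entries of $\mathcal N(X)$ sum to at most its squared Frobenius norm, so

$$
\|\mathcal N(M)\|_p^p\le\|\mathcal N(X)\|_2^2.\tag{13}
$$

Next let $t_{ij}=\operatorname{tr}(v_iv_i^\top\mathcal H(v_jv_j^\top))$. These numbers are nonnegative and symmetric in $i,j$, because $\mathcal H$ is positive and self-adjoint. The arithmetic–geometric mean inequality gives
$$(\lambda_i\lambda_j)^{p/2}\le\tfrac12\big(\lambda_i^{p-1}\lambda_j+\lambda_i\lambda_j^{p-1}\big).$$
Together with Hölder's inequality for Schatten norms, this yields

$$
\|\mathcal H(X)\|_2^2=\sum_{i,j}t_{ij}(\lambda_i\lambda_j)^{p/2}
\le\operatorname{tr}\big(M^{p-1}\mathcal H(M)\big)\le\|M\|_p^{p-1}\|\mathcal H(M)\|_p.\tag{14}
$$

Apply Lemma 3.3 to (13), and use (14) and $\|X\|_2^2=\|M\|_p^p$. We obtain
$$\|\mathcal N(M)\|_p^p\le\|M\|_p^{p-\gamma}\big(e\|\mathcal H(M)\|_p\big)^\gamma.$$
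Taking $p$-th roots proves the claim. □

### B.3 Flattening and suppression

*Proof of Lemma 3.5.* Let $M=\mathbb E[rr^\top]$ be the moment matrix of any random state $\rho$. If $\rho_A$ is its reduced state on $A$, then
$$\sum_{\operatorname{supp}P\subseteq A}(\operatorname{tr}P\rho)^2=2^{|A|}\operatorname{tr}\rho_A^2\le2^{|A|}.$$
By (9), the eigenvalue of $\mathcal H(M)$ on the range of $\Pi_A$ is at most $(2/3)^{|A|}$. Since $(3/2)^p=(27/8)^\Lambda\ge12n$,

$$
\|\mathcal H(M)\|_p^p\le\big(1+3(2/3)^p\big)^n\le e.\tag{15}
$$

In particular, $\|\mathcal H(M)\|_p\le e$.

Let $\mathcal N^{(\ell)}$ be the average over layer $\ell$. Independence of the layers gives

$$
M_\ell=\mathcal N^{(\ell)}\big(\mathsf W_\ell M_{\ell-1}\mathsf W_\ell^\top\big).\tag{16}
$$

The argument of $\mathcal N^{(\ell)}$ is the moment matrix of a random state and has the same Schatten norms as $M_{\ell-1}$. Put $x_\ell=\ln\|M_\ell\|_p$. Lemma 3.4 and (15) give
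$$x_\ell\le(1-\alpha)x_{\ell-1}+2\alpha.$$
Moreover, $x_0=\ln\|r_0\|^2\le n\ln2$. Hence $x_\ell\le2+ne^{-\alpha\ell}$, which is at most $3$ for $\ell\ge h_\star-1$. □

*Proof of Lemma 3.6.* Assume $\|v\|=1$ and set $Y=\mathcal N^*(vv^\top)$. Then $Y\succeq0$ and $\operatorname{tr}Y=1$. By (9),
$$\|\mathcal H(vv^\top)\|_2^2=\sum_A3^{-|A|}\|\Pi_Av\|^4\le3^{-w-1}.$$
Lemma 3.3 therefore gives $\|Y\|_2^2\le(e\,3^{-w-1})^\gamma\le e^{-\gamma w}$.

Let $p'=p/(p-1)$. Interpolating the eigenvalues of $Y$ between $\ell_1$ and $\ell_2$ gives
$$\|Y\|_{p'}\le\|Y\|_1^{1-2/p}\|Y\|_2^{2/p}\le e^{-\alpha w}.$$
Finally, $v^\top\mathcal N(M)v=\operatorname{tr}(MY)\le\|M\|_p\|Y\|_{p'}$. □

### B.4 Truncation error and running time

*Proof of Theorem 3.7.* Condition on the non-core coordinates of $\theta$. This fixes the $W_\ell$ and leaves the law of the core angles unchanged. We may assume $h\le L$.

Let $\Delta_\ell=(I-\Pi)o_\ell$. For $\ell\ge1$, equation (3) gives
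$$\langle o_\ell,r_\ell\rangle=\langle\Delta_\ell,r_\ell\rangle+\langle o_{\ell-1},r_{\ell-1}\rangle,\qquad
\|o_{\ell-1}\|^2=\|o_\ell\|^2-\|\Delta_\ell\|^2.$$
Since $\|o_L\|^2=2^{-n}\operatorname{tr}O^2\le1$, telescoping shows that, for every realization,

$$
f_\theta-f_\theta^{w,h}=\sum_{\ell=h}^L\langle\Delta_\ell,r_\ell\rangle,\qquad
\sum_{\ell=h}^L\|\Delta_\ell\|^2\le1.\tag{17}
$$

The randomness in $\Delta_\ell$ comes only from layers after $\ell$. The randomness in $r_\ell$ comes only from the input and from layers up to $\ell$. The two vectors are independent, so
$$\mathbb E\langle\Delta_\ell,r_\ell\rangle^2=\mathbb E[\Delta_\ell^\top M_\ell\Delta_\ell].$$
We claim that, for $h\le\ell\le L$,

$$
\Delta_\ell^\top M_\ell\Delta_\ell\le e^3e^{-\alpha w}\|\Delta_\ell\|^2.\tag{18}
$$

In case 1, Lemma 3.5 gives $\|M_{\ell-1}\|_p\le e^3$. Then (18) follows from (16) and Lemma 3.6.

In case 2, the input vector of qubit $j$ is $(1,\sin z_j,0,\cos z_j)$. Hence
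$$M_0=\operatorname{diag}(1,\tfrac12,0,\tfrac12)^{\otimes n},\qquad\|M_0\|_p^p=(1+2^{1-p})^n\le e.$$
By (16) and the triangle inequality, $\|M_\ell\|_p$ is nonincreasing in $\ell$. Lemma 3.6 thus gives (18) for $\ell\ge1$. For $\ell=0$, the formula for $M_0$ gives $\Delta_0^\top M_0\Delta_0\le2^{-w}\|\Delta_0\|^2$, which suffices because $\alpha<\ln2$.

Cauchy–Schwarz in (17), followed by (18), bounds the mean-squared error by $e^3(L+1)e^{-\alpha w}$. Since $e^3<21$, this proves (5). □

*Proof of Corollary 3.8.* Choose
$$w=\big\lceil\alpha^{-1}\ln\big(21\kappa(L+1)/\epsilon^2\big)\big\rceil.$$
Take $h=h_\star$ in settings (A) and (B), and $h=0$ in setting (C). Output $f_\theta^{w,h}(z)$ clipped to $[-1,1]$. Clipping cannot increase the error. In setting (C), the density bound multiplies the mean-squared error for uniform features by at most $\kappa$. Theorem 3.7 therefore gives the stated accuracy.

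There are at most $(3n+1)^w$ strings of weight at most $w$. Each $\mathsf V_\ell$ is an explicit tensor product and commutes with $\Pi$. Thus $\Pi o_h$ can be computed by at most $L+1$ steps restricted to these strings, at total cost $L\exp(O(w\log n))$.

It remains to compute the low-weight entries of $r_h$, or $f_\theta$ itself when $h>L$.

- **Setting (A).** At most $O(h)$ gates of the initial segment cross any cut. A circuit on a product input with at most $q$ two-qubit gates across each cut produces a matrix product state of bond dimension $2^{O(q)}$. Its Pauli expectations are computable in time $2^{O(q)}$ times a polynomial in the circuit size (Vidal, 2003; Jozsa, 2006).
- **Setting (B).** The backward light cone of each required observable contains $O(wh^D)$ qubits. Direct simulation costs $\exp(O(wh^D))$.
- **Setting (C).** Each entry of $r_0$ is a product of $n$ known numbers.

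Substituting $w=O(\sigma^{-2}\log^2n\log(\kappa L/\epsilon))$ and $h_\star=O(\sigma^{-2}\log^3n)$ gives (6). □

## C ADDITIONAL DETAILS ON TRAINING TRAJECTORIES

Throughout this appendix, condition on the schedules, selected clients, aggregation weights and mini-batch indices. The order of the shots is then fixed. In settings (A) and (B), the input of every shot is fixed as well. All bounds are uniform in these choices.

### C.1 Fresh noise in each update

*Proof of Lemma 3.11.* Given the stated history, the coefficients $c_i$ are fixed and the shifted shots are independent. By (1), coordinate $j$ of a new client iterate has the form
$$\text{constant}+\sum_{s=1}^{2BS_{k,t}}u_sX_s,\qquad\frac{\eta c_-}{2BS_{k,t}}\le|u_s|\le\frac12,$$
where the $X_s$ are the shots assigned to that coordinate. Distinct coordinates use disjoint sets of shots, so they are independent.

Let a sign $X$ have mean $f$ with $f^2\le1-\nu$. For $|u|\le1/2$ and $q\in\{1,2\}$, we have $\sin^2(qu)\ge u^2/2$. Therefore

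$$
|\mathbb Ee^{\mathrm iquX}|^2=1-(1-f^2)\sin^2(qu)\le e^{-\nu u^2/2}.\tag{19}
$$

Multiplying (19) over the shots of one coordinate gives the upper bound
$$\exp\Big(-\frac{\nu c_-^2\eta^2}{4BS_{k,t}}\Big)\le e^{-\sigma_{\rm loc}^2}.$$

For the server iterate, each coefficient belonging to client $k$ is multiplied by $\omega_k\in[0,1]$. Coordinates still use disjoint sets of shots, and (19) still applies. The resulting bound is $\exp(-\sigma_{\rm loc}^2\sum_k\omega_k^2)$. Since $\sum_k\omega_k^2\ge1/m$, it is at most $e^{-\sigma_{\rm srv}^2}$. □

### C.2 From one circuit to the transcript

Small errors in real-valued gradients could grow exponentially along a nonconvex trajectory. Shots are discrete, so we can instead couple the two runs to make them agree exactly.

**Lemma C.1 (Shot replacement).** *Consider a procedure that interleaves classical computation with at most $N$ shots. Let $f_s$ and $\widetilde f_s\in[-1,1]$ be the true and surrogate values at the point queried by shot $s$ of the true run. Suppose that, for each $s$ in a fixed set $\mathcal J$, an event $G_s$ determined before that shot satisfies*
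$$\mathbb E\big[\mathbf 1_{G_s}(f_s-\widetilde f_s)^2\big]\le\epsilon^2.$$
*Drawing the shots in $\mathcal J$ with the surrogate means changes the law of the transcript by at most $\Pr(\bigcup_{s\in\mathcal J}G_s^c)+N\epsilon/2$ in total variation.*

*Proof of Lemma C.1.* Give both runs the same classical randomness and the same independent uniform variables $\xi_s\in[0,1]$. A shot with mean $f$ returns $+1$ exactly when $\xi_s\le(1+f)/2$.

Let $D_s$ be the event that $\xi_s$ lies between $(1+f_s)/2$ and $(1+\widetilde f_s)/2$, both evaluated on the true run. Until their first disagreement, the runs query the same points. They can therefore disagree only if $D_s$ occurs for some $s\in\mathcal J$. Since $\xi_s$ is independent of the past,
$$\Pr(D_s\cap G_s)=\tfrac12\mathbb E\big[\mathbf 1_{G_s}|f_s-\widetilde f_s|\big]\le\epsilon/2.$$
A union bound completes the proof. □

*Proof of Theorem 3.12.* Use the surrogate of Corollary 3.8 with $\epsilon=\delta/N$. Take $\sigma=\sigma_{\rm srv}$ for part 1 and $\sigma=\sigma_{\rm loc}$ for part 2. Both are at most one by Assumption 3.9. Let $\mathcal J$ be the set of shots to be replaced.

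Consider a shot $s\in\mathcal J$ after the first local step of the run. It is taken at an iterate, or at a fixed shift of an iterate, produced by the preceding local step. Let $\mathcal F_s$ be the history before the shifted shots of that preceding step. Let $G_s\in\mathcal F_s$ be the event that all shifted circuits of that step satisfy $f_\theta(z)^2\le1-\nu$.

On $G_s$, Lemma 3.11 shows that the queried parameters are $\sigma$-smoothed conditionally on $\mathcal F_s$. For part 1 we use $\sigma_{\rm srv}\le\sigma_{\rm loc}$. For part 2, only client iterates occur. In settings (A) and (B), the input of shot $s$ is fixed. In setting (C), its density given $\mathcal F_s$ and the queried parameters is at most $\kappa$ times uniform. Corollary 3.8, applied conditionally, gives
$$\mathbb E\big[\mathbf 1_{G_s}(f_s-\widetilde f_s)^2\big]\le\epsilon^2.$$

If $\theta^{(0)}$ is $\sigma_{\rm srv}$-smoothed, the same bound holds in part 1 for the shots of the first step, with $G_s$ the whole probability space.

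Assumption 3.10 gives $\Pr(\bigcup_sG_s^c)\le\delta_0$. Lemma C.1 now bounds the total variation distance by $\delta_0+\delta/2$. □

*Proof of Corollary 3.15.* Condition on the history before $u_t$ is drawn. Each of the two query points has independent coordinates, with squared Fourier coefficients $\cos^2(q\beta_t)$. Since $\beta_t\le1<\pi/3$, for $q=1,2$ we have
$$\cos^2(q\beta_t)\le\cos^2\beta_t\le e^{-\beta_t^2}\le e^{-\sigma^2}.$$
Each query point is thus $\sigma$-smoothed. Lemma C.1 requires only an error bound for each shot separately, so the dependence between the two points is harmless. Apply it with Corollary 3.8, $\epsilon=\delta/N$, and every $G_s$ equal to the whole space. □

## D ADDITIONAL DETAILS ON SHARPNESS AND SCOPE

### D.1 Circuits below the noise scale

**Lemma D.1 (Stability).** *Suppose $O=Z_1$, and $q$ core angles that can affect $f$ receive independent $N(0,\sigma^2)$ perturbations from zero. If $\sigma^2q\le1$, then for every input,*
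$$\big(\mathbb E(f_\theta-f_0)^2\big)^{1/2}\le2\sigma\sqrt q.$$

*Proof of Lemma D.1.* As a function of one angle, $f$ is a constant plus a sinusoid of frequency one and amplitude at most one. Its first two derivatives are bounded by one.

Add the perturbations $x_1,\dots,x_q$ in order. The $j$-th increment is $x_j\,\partial_jf+R_j$, where the derivative depends only on earlier perturbations and $|R_j|\le x_j^2/2$. The linear terms are orthogonal in $L^2$, so their sum has norm at most $\sigma\sqrt q$. Each remainder has $L^2$ norm at most $\sqrt3\sigma^2/2$. The total is at most $\sigma\sqrt q+\sigma^2q\le2\sigma\sqrt q$. □

*Proof of Proposition 4.1.*

**Part 1.** Let $C$ apply a CNOT from every other qubit to qubit 1, so that $CZ_1C^\dagger=Z^{\otimes n}$. Take $L=1$, $W_1=C$ and $W_2=C^\dagger$. Then $o_1$ represents $Z^{\otimes n}$, and $f_\theta^{w,0}=0$ for $w<n$.

At zero angles, $f_0(z)=\cos z_1$, whose $L^2$ norm is $1/\sqrt2$. There are $2n\le\sigma^{-2}/100$ angles. By Lemma D.1, the $L^2$ norm of $f_\theta$ is at least $1/\sqrt2-1/5>1/2$.

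If only the $R_z$ angles are perturbed, $V_1$ commutes with $Z^{\otimes n}$ and $f_\theta=f_0$. This proves the single-axis observation in Section 4.

**Part 2.** Take the layers of $U$ as $W_1,\dots,W_L$, put $W_{L+1}=I$, and set $\sigma=\epsilon/\sqrt{2nL}$. For uniform features, $\mathbb E[2\cos(z_1)\rho_z]=Z_1/2^n$. Hence
$$\mathbb E[2\cos(z_1)f_0(z)]=2^{-n}\operatorname{tr}(Z_1U^\dagger Z_1U).$$

By Lemma D.1, the assumed algorithm, clipped to $[-1,1]$, approximates $f_0(z)$ with root-mean-square error at most $3\epsilon$. Multiplying its output by $2\cos z_1$ gives a bounded estimator with bias at most $3\sqrt2\,\epsilon$. The mean of $O(\epsilon^{-2})$ independent copies has error at most $5\epsilon$ with probability at least $0.99$. The running time follows from $\sigma^{-2+c}=(2nL/\epsilon^2)^{1-c/2}$.

**Part 3.** Write a BQP computation as a nearest-neighbor circuit of depth $L$ on a chain of $n_0$ qubits, with input $|0\rangle^{\otimes n_0}$. Its answer is the sign of $\langle Z_1\rangle$, and $|\langle Z_1\rangle|\ge1/3$. Use its layers as the $W_\ell$.

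Append polynomially many idle qubits until $n^{-c}\le\epsilon/\sqrt{2n_0L}$. Only $2n_0L$ angles can affect the output. By Lemma D.1, an estimate with root-mean-square error $\epsilon=1/100$ for the perturbed circuit has root-mean-square error at most $3/100$ for the original value. Markov's inequality shows that its sign is correct with probability at least $0.99$. □

### D.2 Scope and limitations

**Asymptotic nature.** The bounds improve on direct simulation only when $n$ exceeds the exponent in (6) or (8). They say nothing at the sizes used in the experiments of Anonymous (2026). They also leave room for quantum advantage when $mBS/\eta^2$ grows polynomially.

**Ansatz.** Every qubit must receive two separately trained rotations in every layer. Shared parameters and long frozen non-Clifford subcircuits are not covered by the running-time results. For arbitrary connectivity and worst-case inputs, we prove a reduction to depth $h_\star$ and do not obtain a fully classical algorithm.

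**Optimizer.** Lemma 3.11 concerns the additive update (1) with a scalar readout. It does not cover rounding of the angles, evaluation at time-averaged parameters, or adaptive preconditioners such as Adam.

**Optimality.** The evidence that $\sigma^{-2}$ is the right exponent concerns setting (C). On chains and lattices, the best power of $1/\sigma$ remains open.
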